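# Multi-Task M-Estimation Reduces to Gaussian Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when learning $m$ related $M$-estimation tasks is the same problem as estimating $m$ Gaussian means. Each task has a $d$-dimensional parameter and $n$ samples from its own unknown distribution. We construct a local randomized procedure that replaces each dataset by one vector. Jointly, these vectors are close in total variation to independent Gaussians centered at the true parameters, with known covariances within a factor $1+o(1)$ of the sandwich covariances. Every Gaussian multi-task method therefore carries over with its guarantee, for any notion of relatedness and any pattern of outliers. If the population gradients have $s$ bounded derivatives, the reduction is valid for up to $n^{s-1}/d^s$ tasks, and this threshold is sharp up to logarithmic factors. It runs in polynomial time when $n\ge d^{1+c}$. Past the threshold, any Gaussian method that adapts to misspecified relatedness can still be lifted in logarithmically many rounds, losing only a factor $1+o(1)$ in error.

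## 1 Introduction

The theory of multi-task learning (MTL) tends to be developed twice. It is first worked out for Gaussian means, where exact risk identities, empirical Bayes methods and sharp robust estimators are available. It is then redone for general losses, one relatedness structure at a time, and usually with weaker conclusions. Duan and Wang (2023) follow this route for their adaptive and robust estimator ARMUL. They point out that guarantees of James–Stein type rest on Gaussian calculations, and describe their own logarithmic loss as the "price of generality". We determine when any price has to be paid.

Task $j\in[m]$ has a loss $\ell_j$ and $n$ i.i.d. samples from an unknown law $\mathcal P_j$. Its target is the minimizer $\theta_j^\star\in\mathbb R^d$ of $F_j(\theta)=\mathbb E_{\xi\sim\mathcal P_j}\ell_j(\theta,\xi)$. No model is assumed to be well specified. Define
$$H_j=\nabla^2F_j(\theta_j^\star),\qquad J_j=\operatorname{Cov}\nabla\ell_j(\theta_j^\star,\xi),\qquad \Sigma_j=H_j^{-1}J_jH_j^{-1}.$$
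It is common to treat the $j$-th empirical minimizer as a draw from $N(\theta_j^\star,\Sigma_j/n)$. With many tasks this is unsafe. The minimizer can have bias of order $d/n$ however smooth the loss is, and its higher cumulants depend on $\mathcal P_j$. These defects survive averaging over tasks, while the noise does not.

We show that each task can instead compute a vector $Y_j$ and a matrix $\widehat\Sigma_j$, with $\Sigma_j\preceq\widehat\Sigma_j\preceq(1+o(1))\Sigma_j$, such that
$$(Y_1,\dots,Y_m)\ \approx\ \bigotimes_{j=1}^mN(\theta_j^\star,\widehat\Sigma_j/n).\tag{1.1}$$
If each $\nabla F_j$ has $s$ bounded derivatives, the total variation error is $\sqrt{mn}\,(d/n)^{s/2}$ up to logarithmic factors.

**Main contributions.**

- (Reduction) Theorem 4.1 establishes (1.1) with an explicit algorithm. For every parameter space and every bounded decision loss, the minimax risk of multi-task $M$-estimation then matches the Gaussian one, up to a factor $1+o(1)$ in the sample size (Corollary 4.2).
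- (Sharpness) When $m$ exceeds $n^{s-1}/d^s$ by logarithmic factors, the equivalence fails, even for a learner who sees all the raw data (Theorem 4.3).
- (Lifting) Adaptivity gets around this obstruction. A Gaussian method whose error grows linearly under misspecification extends to general losses for subexponentially many tasks, with the same leading constant (Theorem 4.4).

**Related work.** Duan and Wang (2023) analyze vanilla, clustered and low-rank structures for general losses. Tian, Li and Avella Medina (2026) show that a broad class of penalized methods loses a factor $\sqrt d$ under contamination, and they remove it up to logarithms over a broad regime by filtering gradients. Cai, Chakraborty and Kpotufe (2026) show that a Gaussian benchmark rate for shared subspaces persists in several non-Gaussian models. These works concern rates for particular structures. We reduce the experiment itself.

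Comparison of experiments is a classical subject (Le Cam, 1986; Nussbaum, 1996). Lou, Bresler and Pananjady (2024) obtain efficient, highly accurate reductions from known location families by correcting signed kernels. The preprint *Honest Confidence Balls with Auxiliary Data* (2026) compares light-tailed samples with a Gaussian observation of their mean at slightly inflated covariance. These are the closest antecedents of our warm-up. We know of no reduction as accurate as (1.1) for a nonlinear parameter of an unknown law in growing dimension.

The rate $(d/n)^{s/2}$ is familiar from estimation of smooth functionals (Nemirovski, 2000; Koltchinskii and Zhilova, 2021). Our lower bound adapts those constructions, together with moment matching (Lepski, Nemirovski and Spokoiny, 1999), to the setting of Neyman and Scott (1948). Other borrowed ideas are credited where they are used.

**Outline.** Section 2 treats means. Section 3 describes the reductions, Section 4 states their guarantees, and Section 5 concludes. Proofs are in the appendices.

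**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\langle a,b\rangle=\sum_ia_ib_i$, also for complex vectors. Let $\|X\|_{\psi_1}=\sup_{p\ge1}p^{-1}\mathbb E^{1/p}|X|^p$, maximized over unit directions when $X$ is a vector. For a set $A$, write $A+i=A\cup\{i\}$. The constants $c,C,C_0,C_\star$ depend only on the regularity parameters $\kappa$ and $s$. The constant $C_0$ is chosen large compared with every $C$, and $C_\star$ is chosen last. Running times count real arithmetic operations, draws of standard random variables, and evaluations of derivatives of the loss.

## 2 Warm-up: estimation of a mean

### 2.1 Problem setup

We observe $n$ i.i.d. copies of $X\in\mathbb R^d$ with mean $\mu$. The law of $X$ is unknown, and its coordinates may be dependent.

**Theorem 2.1.** *Let $\kappa\ge1$, $\alpha,\gamma\in(0,1/2]$ and $\Lambda=\gamma^{-1}\log(n/\alpha)$, and suppose that $n\ge C_\star d\Lambda^{28}$. Whenever $\operatorname{Cov}X\preceq I$ and $\|X-\mu\|_{\psi_1}\le\kappa$, the output of Algorithm 1 is within total variation $\alpha$ of $N(\mu,(1+\gamma)I/n)$. The running time is $(n/\alpha)^{O(\log n/\log(n/d))}$.*

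The proof is in Appendices A and B.

### 2.2 The algorithm

For motivation, take $N\sim\mathrm{Poisson}(\lambda)$ i.i.d. vectors $v_i$ and set $\bar\mu=\lambda\mathbb Ev_1$. With $g\sim N(0,I)$, the polynomial
$$Z(y,t)=\mathbb E_g\prod_{i=1}^N\big(1+\langle v_i,y+\mathrm i\sqrt t\,g\rangle\big)$$
has expectation $\exp(\langle\bar\mu,y\rangle-t\|\bar\mu\|^2/2)$. This is the likelihood ratio of a Brownian motion with drift $\bar\mu$. If $Z$ were positive, the diffusion with drift $\nabla\log Z$ would therefore end at exactly $N(\bar\mu,I)$.

However, $Z$ need not be positive, and it is a sum over exponentially many matchings. We replace its logarithmic gradient by a truncated form of the recursion of Heilmann and Lieb (1972) and Godsil (1981).

Let $\chi(x)=1/(1+x')$, where $x'$ is the projection of $x\in\mathbb C$ onto the disc of radius $1/2$. For a function $f$ from subsets of $[N]$ to $\mathbb C^d$, define
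$$(\mathcal T_{y,z}f)(A)=y-z\sum_{i\notin A}v_i\,\chi\big(\langle v_i,f(A+i)\rangle\big).$$
Every such $f$ has a unique expansion $f(A)=\sum_{B\subseteq A}\hat f(B)$. Let $\mathsf P_Df$ keep the terms with $|B|\le D$. It is determined by the values of $f$ on sets of size at most $D$.

**Algorithm 1.** Set $h=\gamma/100$, $k=\lceil C_0\Lambda\rceil$, $\omega=(\alpha/n)^{10}$ and $D=\lceil4\log(1/\omega)/\log(n/d)\rceil$.

1. Let $\hat\mu$ be the mean of $\lceil hn\rceil$ samples. Set $\lambda=(1-3h)n$ and $\tau^2=(1+\gamma)/n$.
2. Draw $N\sim\mathrm{Poisson}(\lambda)$. If $N>(1-2h)n$, return $\hat\mu$. Otherwise form $v_i=(X_i-\hat\mu)/(\lambda\tau)$ from $N$ unused samples.
3. Given $(y,t)$, let $g_0\equiv y$ and $g_{l+1}=\mathsf P_D\mathcal T_{y,t}g_l$. Define $\tilde b(y,t)=\sum_iv_i\chi(\langle v_i,g_k(\{i\})\rangle)$.
4. Run the Euler scheme for $dY=\tilde b(Y,t)\,dt+dW$ on $[0,1]$ from $Y_0=0$, with $\lceil\omega^{-8}\rceil$ equal steps. Return $\hat\mu+\tau Y_1$.

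One evaluation of $\tilde b$ costs $n^{O(D)}$, which gives the stated running time.

## 3 Methodologies

Theorem 2.1 provides Gaussian observations of gradients. Solving $\nabla F_j=0$ with them in the usual way would destroy Gaussianity, because the noise would pass through an unknown nonlinear map. We need a way to apply that map to the *mean* of a Gaussian vector.

### 3.1 Computing with Gaussian copies

A *copy of $u$ at level $\sigma$* is a vector $u+\sigma Z$, where $Z\sim N(0,I)$ is independent of everything used before. Copies can be added, multiplied by known matrices, and raised to any larger covariance by adding noise. A copy $U$ at level $\sigma$ can also be split into $K$ independent copies $U+\sqrt K\sigma(Z_a-\bar Z)$ at level $\sqrt K\sigma$, where $Z_1,\dots,Z_K$ are fresh standard Gaussians with average $\bar Z$ (Nemirovski, 2000).

The next two lemmas add multiplication by unknown matrices and tensors. Let $k\ge36$.

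**Lemma 3.1.** *Let $B$ be symmetric with $\|B\|\le1$, let $\|u\|\le1$, and suppose that $15k\sigma\sqrt d\le1$. Assume an oracle that returns a copy of $Bw$ at level $\sigma$ for any chosen $w$ in the unit ball. From $k$ calls and one copy of $u$ at level $\sigma$, one can produce a copy of $Bu$ at level $k\sigma$, up to total variation $Ck\sqrt d\,e^{-k}$.*

**Lemma 3.2.** *Let $T$ be a symmetric tensor of order $p+1$, viewed as a $p$-linear map into $\mathbb R^d$, with $\|T\|\le1$. Let $\|u\|\le1$ and $15k^p\sigma\sqrt d\le1$. Assume an oracle that returns a copy of $T[w_1,\dots,w_p]$ at level $\sigma$ for any chosen $w_i$ in the unit ball. From $k^p$ calls and at most $k^p$ copies of $u$ at level $\sigma$, one can produce a copy of $T[u,\dots,u]$ at level $k^p\sigma$, up to total variation $Ck^{p+1}\sqrt d\,e^{-k}$.*

The proofs are in Appendix C.1. Applying $B$ to a copy leaves noise whose covariance depends on $B^2$. We complete that covariance to a multiple of the identity by passing extra noise through a square-root series in $B$. A first-order correction of this kind appears in stochastic gradient Langevin methods (Vollmer, Zygalakis and Teh, 2016). The general viewpoint is that of Bernoulli factories (Keane and O'Brien, 1994).

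### 3.2 The one-round reduction

From now on, set
$$\Lambda=\gamma^{-1}\log(mn/\alpha),\qquad k=\lceil C_0\Lambda\rceil,\qquad K=k^s,\qquad n_0=\lfloor n/K^3\rfloor.$$
A *gradient query* at $\theta$ applies Algorithm 1, after rescaling, to $n_0$ unused values of $\nabla\ell(\theta,\xi)$. It returns a copy of $\nabla F(\theta)$ at level $\nu=K^2/\sqrt n$. Each task runs the following procedure by itself.

**Algorithm 2.**

1. (Pilot) Let $\theta_0$ minimize the empirical loss on $n_0$ samples. On $n_0$ further samples, compute the empirical Hessian $\widehat H$ and the empirical second moment $\widehat J$ of the gradient, both at $\theta_0$. Set $\widehat\Sigma=(1+\gamma/2)\widehat H^{-1}\widehat J\widehat H^{-1}$.
2. (Hidden iteration) Let $G(u)$ be the Taylor polynomial of degree $s-1$ of $\nabla F(\theta_0+u)$, and let $Q(u)=G(u)-G(0)-\widehat Hu$. Consider the unobserved sequence
$$u_0=0,\qquad u_{l+1}=-\widehat H^{-1}\big(G(0)+Q(u_l)\big).\tag{3.1}$$
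Maintain a copy of $u_l$ at level $K^3/\sqrt n$. Lemma 3.2 and finite differences of gradient queries turn it into a copy of $Q(u_l)$ at the much lower level $1/(K\sqrt n)$. One more query supplies $G(0)$. The scalings are given in Appendix C.2.
3. (Output) In the $k$-th step, obtain $\widehat H^{-1}G(0)$ from Algorithm 1 applied to all remaining samples. Raise the covariance of the resulting observation of $u_k$ to $\widehat\Sigma/n$, add $\theta_0$, and call the result $Y$.

### 3.3 The multi-round lifting

Let $\mathcal A(Y,\tau,t)$ be a Gaussian multi-task method. Its inputs are a $d\times m$ matrix, a noise level and a confidence parameter.

**Algorithm 3.** Take $s=2$. Each task runs the pilot step and sets $\beta_j=\theta_{0j}$. Repeat the following $k$ times.

1. Using one gradient query, task $j$ sends a copy $Y_j$ of $\beta_j-\widehat H_j^{-1}\nabla F_j(\beta_j)$ at level $K^3/\sqrt n$.
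2. It replaces $\beta_j$ by the $j$-th column of $\mathcal A(Y,K^3/\sqrt n,kt)$, projected onto the ball of radius $K^2\sqrt{d/n}$ around $\theta_{0j}$.

Finally, repeat the first step with all remaining samples, at level $\tau=(1+\gamma/2)/\sqrt n$. Return $\widehat\Theta=\mathcal A(Y,\tau,t)$.

## 4 Theoretical analysis

### 4.1 Problem setup

Fix $\kappa\ge1$, an integer $s\ge2$ and $\alpha,\gamma\in(0,1/2]$. Let $S\subseteq[m]$ be an unknown set of tasks whose datasets are independent and which satisfy the two assumptions below. The remaining tasks are arbitrary. Write $\Theta^\star=(\theta_1^\star,\dots,\theta_m^\star)$, and let $\mathcal N_j$ be the ball of radius $1/\kappa$ around $\theta_j^\star$.

**Assumption 4.1 (Regularity).** The loss $\ell_j(\cdot,\xi)$ is convex and $C^2$, and $H_j,J_j\succeq I/\kappa$. The population loss $F_j$ is $C^{s+1}$ on $\mathcal N_j$, with $\|\nabla^pF_j\|\le\kappa$ there for $2\le p\le s+1$.

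**Assumption 4.2 (Concentration).** We have $\|\nabla\ell_j(\theta_j^\star,\xi)\|_{\psi_1}\le\kappa$. Also $\|e^\top\nabla^2\ell_j(\theta,\xi)e\|_{\psi_1}\le\kappa$ for all $\theta\in\mathcal N_j$ and all unit vectors $e$.

Compared with Duan and Wang (2023), we allow heavier gradient tails, and we add nondegeneracy of $J_j$ and dimension-free smoothness of $F_j$.

Two examples are least squares with sub-Gaussian covariates and residuals, and the logistic loss with sub-Gaussian covariates and an arbitrary label distribution. Subject to the eigenvalue bounds, both satisfy the assumptions for every $s$.

### 4.2 Reduction to the Gaussian model

**Theorem 4.1 (One round).** *Suppose that $n\ge C_\star d\Lambda^{C_\star}$. There are independent pairs $(Y_j^\circ,\Sigma_j^\circ)$, $j\in S$, with*
$$\Sigma_j\preceq\Sigma_j^\circ\preceq(1+\gamma)\Sigma_j,\qquad Y_j^\circ\mid\Sigma_j^\circ\sim N(\theta_j^\star,\Sigma_j^\circ/n),$$
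*such that the outputs $(Y_j,\widehat\Sigma_j)_{j\in S}$ of Algorithm 2 are within total variation*
$$\eta=\alpha+C_\star\Lambda^{C_\star}\sqrt{mn}\,(d/n)^{s/2}$$
*of $(Y_j^\circ,\Sigma_j^\circ)_{j\in S}$. If every $F_j$ is a polynomial of degree at most $s$, one can take $\eta=\alpha$. Apart from one convex minimization, the running time is $(mn/\alpha)^{O(\log n/\log(n/d))}$.*

The proof is in Appendix C.2. For misspecified logistic regression with $n\ge d^{1+c}$, the theorem covers any polynomial number of tasks in polynomial time. For misspecified least squares, $\log m$ can be a small power of $n/d$.

Suppose that $\Sigma_j\preceq I$. By adding noise, we may make every covariance equal to $(1+\gamma)I/n$. Take any $\Omega\subseteq\mathbb R^{d\times m}$ and any decision loss $\mathcal L(\Theta^\star,a)\in[0,1]$. Let $\mathcal R_G(n)$ be the minimax risk over $\Omega$, given independent observations from $N(\theta_j^\star,I/n)$. Let
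$$\mathcal R_M(n)=\sup_{\ell_1,\dots,\ell_m}\ \inf_{\hat a}\ \sup_{\mathcal P_1,\dots,\mathcal P_m}\mathbb E\,\mathcal L(\Theta^\star,\hat a),$$
where all tasks satisfy the assumptions, $\Sigma_j\preceq I$ and $\Theta^\star\in\Omega$.

**Corollary 4.2.** *Under the conditions of Theorem 4.1,*
$$\mathcal R_G(n)\le\mathcal R_M(n)\le\mathcal R_G\big(n/(1+\gamma)\big)+\eta.$$

The first inequality holds because Gaussian mean estimation belongs to the class. The second follows by applying a Gaussian rule to $(Y_j)$. Algorithm 2 depends on neither $\Omega$ nor $\mathcal L$, so it transfers more than minimax risks.

- (Adaptivity) Guarantees transfer at each $\Theta^\star$ separately. James–Stein and empirical Bayes estimators have their Gaussian error distributions, up to total variation $\eta$.
- (Robustness) Datasets outside $S$ may be chosen after seeing those in $S$. An adversary in the Gaussian model can imitate this by resampling the raw data conditionally on $(Y_j)_{j\in S}$. Guarantees against arbitrary contamination therefore transfer.
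- (Inference) Every exact Gaussian test or confidence set keeps its level up to $\eta$.
- (Communication) Each task sends a single vector.

### 4.3 The threshold is sharp

Consider hard parameter sharing in its simplest form: all tasks have the same first coordinate $\beta^\star$, and the other coordinates are free. In the Gaussian model, averaging estimates $\beta^\star$ with error of order $1/\sqrt{mn}$.

**Theorem 4.3 (Lower bound).** *Let $m\ge2$ and $n\ge d\ge2$. There are a loss and a family of distributions satisfying Assumptions 4.1 and 4.2 with $\kappa=4$ and $\Sigma_j\preceq I$, such that*
$$\inf_{\hat\beta}\ \sup\ \mathbb P\bigg(|\hat\beta-\beta^\star|\ge c\Big(\frac{d}{n\log^2m}\Big)^{s/2}\bigg)\ge\frac14.$$
*The supremum is over $m$ tasks from the family that share their first coordinate. The estimator may use all $mn$ samples.*

See Appendix C.3 for the proof. When $mn\,(d/(n\log^2m))^s\to\infty$, there is thus a problem with $\mathcal R_G(n/2)\to0$ and $\mathcal R_M(n)\ge1/4$. Together with Corollary 4.2, this places the boundary of the Gaussian regime at $m\approx n^{s-1}/d^s$, up to logarithmic factors.

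### 4.4 Beyond the threshold

Write $\|E\|_S$ for either the maximum or the root mean square of the column norms $\|e_j\|$, $j\in S$. The next condition has the form of the adaptivity guarantees of Duan and Wang, but it is required only for Gaussian data.

**Assumption 4.3 (Adaptive Gaussian method).** There are $\Gamma\ge1$ and a function $\phi$, satisfying $\phi(a\tau,bt)\le ab\,\phi(\tau,t)$ for $a,b\ge1$, with the following property. Fix any matrix $E$, any $\tau>0$ and any $t\ge1$. Let $Y_j\sim N(\theta_j^\star+e_j,\tau^2I)$ independently for $j\in S$, and let the other columns be arbitrary. Then with probability at least $1-e^{-t}$,
$$\|\mathcal A(Y,\tau,t)-\Theta^\star\|_S\le\phi(\tau,t)+\Gamma\|E\|_S.$$

In this subsection, tasks outside $S$ may base their messages on all messages sent so far, including those of the current round. They do not see the raw data of tasks in $S$.

**Theorem 4.4 (Lifting).** *Let Assumptions 4.1–4.3 hold with $s=2$ and $\Sigma_j\preceq I$. Suppose that $n\ge C_\star\Gamma^2d\Lambda^{C_\star}$. Then Algorithm 3 uses $O(\Lambda)$ rounds, and with probability at least $1-e^{-t}-\alpha$,*
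$$\|\widehat\Theta-\Theta^\star\|_S\le(1+\gamma)\,\phi(n^{-1/2},t)+\frac{\alpha}{mn}.$$

The proof is in Appendix C.4. The sample size condition now involves $m$ only through $\log m$. As an illustration, take the $(\varepsilon,\delta)$-related tasks of Duan and Wang: $|S^c|\le\varepsilon m$, and $\|\theta_j^\star-\beta^\star\|\le\delta$ for all $j\in S$ and some $\beta^\star\in\mathbb R^d$.

**Corollary 4.5.** *Let Assumptions 4.1 and 4.2 hold with $s=2$ and $\Sigma_j\preceq I$. Suppose that $n\ge C_\star d\Lambda^{C_\star}$, $\varepsilon\le1/4$ and $t\ge1$. There is an estimator that knows neither $\varepsilon$ nor $\delta$ and satisfies, with probability at least $1-e^{-t}-\alpha$,*
$$\max_{j\in S}\|\hat\theta_j-\theta_j^\star\|\le C\bigg(\sqrt{\frac{d+t}{mn}}+\min\Big\{\delta,\sqrt{\frac{d+\log m+t}{n}}\Big\}+\frac{\varepsilon}{\sqrt n}\bigg).$$

See Appendix C.5. For ARMUL, the last term is $\varepsilon\sqrt{(d+\log m+t)/n}$. The Gaussian method used here is median-based and is not computationally efficient. The method of Tian, Li and Avella Medina (2026) is efficient, and it allows contamination that depends on the raw data.

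## 5 Discussions

Below $n^{s-1}/d^s$ tasks, general $M$-estimation is no harder than the Gaussian model. Above that number it can be harder, although methods that adapt to misspecification keep their Gaussian guarantees.

Our procedures are theoretical: the logarithmic powers and the exponent in the running time are large. Three questions remain open:

- whether polynomial time is possible when $n/d$ is only polylogarithmic;
- whether Theorem 4.4 holds against adversaries who see the raw data;
- what replaces the Gaussian model when $n<d$.

## Appendix A. Deterministic analysis of Algorithm 1

Appendices A and B use the parameters of Algorithm 1. For large $C_0$ and $C_\star$,
$$k\ge\max\{1/h,\log n\},\qquad(1+h)^{-k}\le\omega,\qquad e^{-k}\le\omega^{200},\qquad R:=(n/d)^{1/4}\ge k^7.$$
Let $V$ be the matrix with columns $v_i$. Throughout this appendix we assume the event
$$\mathcal E:\quad N\le(1-2h)n,\quad\|V\|\le1-10h,\quad\max_i\|v_i\|\le\bar v:=k^2/R^2,\quad\Big\|\sum_iv_i\Big\|\le k\sqrt d.$$

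### A.1 A contraction

For a vector-valued set function $f$ and $\rho\ge1$, define
$$[f]_p=\Big(\sum_{|B|=p}\|\hat f(B)\|^2\Big)^{1/2},\qquad\|f\|_{q,\rho}=\sum_{p\le q}\binom qp\rho^p[f]_p.$$
For a $\mathbb C^N$-valued function $x$, define $\|x\|^\infty_{q,\rho}$ in the same way from $[x]_p^\infty=\max_i[x_i]_p$. It bounds $|x_i(A)|$ for $|A|\le q$. Pascal's rule gives
$$\|f\|_{q+1,\rho}=\sum_{p\le q}\binom qp\rho^p\big([f]_p+\rho[f]_{p+1}\big).\tag{A.1}$$

Entrywise products satisfy
$$\|xx'\|_{q,\rho}\le\|x\|_{q,\rho}^\infty\|x'\|_{q,\rho},\qquad\|xx'\|^\infty_{q,\rho}\le\|x\|^\infty_{q,\rho}\|x'\|^\infty_{q,\rho}.\tag{A.2}$$
To see this, list a set $B$ of size $p$ in increasing order, and let $B_I$ be its elements in the positions $I\subseteq[p]$. Then $\widehat{xx'}(B)=\sum_{I\cup I'=[p]}\hat x(B_I)\hat x'(B_{I'})$. The map $B\mapsto(B_I,B_{I'})$ is injective, so
$$[xx']_p\le\sum_{I\cup I'=[p]}[x]^\infty_{|I|}[x']_{|I'|}.$$
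After weighting, this becomes a sum over all $I,I'\subseteq[q]$ with weights $\rho^{|I\cup I'|}\le\rho^{|I|+|I'|}$, which proves the first bound. The second is proved in the same way.

Write $x_i^f(A)=\langle v_i,f(A+i)\rangle$.

**Lemma A.1.** *Let $1\le\rho\le R$, $q\le k+3$ and $|z|\le1+h$. If $\|x^f\|^\infty_{q,\rho}$ and $\|x^g\|^\infty_{q,\rho}$ are at most $2h$, then*
$$\|\mathcal T_{y,z}f-\mathcal T_{y,z}g\|_{q,\rho}\le(1-h)\|f-g\|_{q+1,\rho}.$$

*Proof.* The coefficient $\hat x^f_i(B)$ vanishes if $i\in B$, and equals $\langle v_i,\hat f(B)+\hat f(B+i)\rangle$ otherwise. Hence $[x^f]_p\le\|V\|[f]_p+\bar v\sqrt{p+1}\,[f]_{p+1}$. By (A.1), for every $f$,
$$\|x^f\|_{q,\rho}\le(1-10h)\|f\|_{q+1,\rho}.\tag{A.3}$$

Suppose that $u_i(A)$ does not depend on whether $i\in A$, and let $\mathcal Vu(A)=\sum_{i\notin A}v_iu_i(A)$. Then
$$\widehat{\mathcal Vu}(B)=V\hat u(B)-\sum_{i\in B}v_i\hat u_i(B\setminus\{i\}).$$
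Thus $[\mathcal Vu]_p\le\|V\|[u]_p+\bar v\sqrt p\,[u]_{p-1}$, and
$$\|\mathcal Vu\|_{q,\rho}\le(\|V\|+q\rho\bar v)\|u\|_{q,\rho}\le(1-9h)\|u\|_{q,\rho}.\tag{A.4}$$

On sets of size at most $q$, the projection in $\chi$ is inactive. There we have
$$\mathcal T_{y,z}f-\mathcal T_{y,z}g=z\,\mathcal V\big(\chi(x^f)\chi(x^g)x^{f-g}\big).$$
By (A.2) and the geometric series, $\|\chi(x^f)\|^\infty_{q,\rho}\le(1-2h)^{-1}$, and likewise for $g$. The lemma follows from $(1+h)(1-9h)(1-10h)(1-2h)^{-2}\le1-h$. ∎

### A.2 The untruncated recursion

Let $f_0\equiv y$, $f_{l+1}=\mathcal T_{y,z}f_l$ and $q_l=k+4-l$. Call $y$ *incoherent* if
$$|\langle v_i,a\rangle|\le k^3n^{-1/2}\|a\|+n^{-3k},\qquad a=\hat f_l(B)+\hat f_l(B+i),\tag{A.5}$$
for all $i$, all $l\le k$, all $B\not\ni i$ with $|B|\le k+3$, and all $|z|\le1+h$. The vector $a$ is a signed sum of values of $f_l$ on sets containing $i$. Therefore *it does not depend on $v_i$*.

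In the rest of this appendix, $y$ is incoherent and $\|y\|\le k\sqrt d$.

**Lemma A.2.** *For $l\le k$ and $|z|\le1+h$,*
$$\|f_l\|_{q_l,R}\le M:=7k^2R\sqrt d\le\sqrt n,\qquad\|x^{f_l}\|^\infty_{q_l-1,R}\le h.$$

*Proof.* The first bound holds for $l=0$. Whenever it holds, (A.5) and (A.1) give
$$\|x^{f_l}\|^\infty_{q_l-1,R}\le k^3M/\sqrt n+(1+R\sqrt n)^{k+3}n^{-3k}\le7k^5/R+n^{-k}\le h.$$
The function $\mathcal T_{y,z}0$ has degree one, and $\|V\|_F\le\sqrt d$. Its norm is therefore at most $3k\sqrt d+4kR\sqrt d\le hM$. Lemma A.1 with $g=0$ gives the first bound at $l+1$. ∎

For $A\subseteq[N]$, define
$$Z_A(y,z)=\sum_{\mathcal M}\ \prod_{\{i,i'\}\in\mathcal M}\big(-z\langle v_i,v_{i'}\rangle\big)\prod_{i\text{ unmatched}}\big(1+\langle v_i,y\rangle\big),$$
where $\mathcal M$ runs over the matchings of $[N]\setminus A$. Differentiating, and separately splitting the sum according to the partner of $i$, gives
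$$\nabla Z_A=\sum_{i\notin A}v_iZ_{A+i},\qquad\partial_zZ_A=-\tfrac12\Delta Z_A=-\tfrac12\sum_{i\ne i'\notin A}\langle v_i,v_{i'}\rangle Z_{A+i+i'},\tag{A.6}$$
$$Z_A=(1+\langle v_i,y\rangle)Z_{A+i}-z\sum_{i'\notin A+i}\langle v_i,v_{i'}\rangle Z_{A+i+i'}\qquad(i\notin A).\tag{A.7}$$
Where $1+\langle v_i,y\rangle>0$ for all $i\notin A$, let $\Phi_A(y,\cdot)$ be the Taylor polynomial of degree $k$ of $\log Z_A(y,\cdot)$ at zero. This use of Taylor polynomials follows Barvinok (2016), but we will not need $Z_A$ to be zero-free. Put $w_i(A)=\chi(x_i^{f_k}(A))$.

**Lemma A.3.** *For $|A|\le2$, $i\notin A$ and $z=t\in[0,1]$:*

*(a) $|\Phi_{A+i}-\Phi_A-\log w_i(A)|\le2\omega$, and hence $|\Phi_{A+i}-\Phi_A|\le3h$;*

*(b) $\|\nabla\Phi_A-\sum_{i\notin A}v_iw_i(A)\|\le n\omega$, and hence $\|\nabla\Phi_A\|\le n$;*

*(c) $\big|\partial_t\Phi_A+\frac12\Delta\Phi_A+\frac12\|\nabla\Phi_A\|^2\big|\le n^3\omega$.*

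*Proof.* By (A.7), the function $A\mapsto y-z\sum_{i\notin A}v_iZ_{A+i}/Z_A$ is a fixed point of $\mathcal T_{y,z}$ for small $z$. Inductively, it differs from $f_l$ by $O(z^{l+1})$. Using (A.7) again,
$$Z_{A+i}/Z_A=w_i(A)+O(z^{k+1}).$$
For $|A|\le3$, Lemma A.2 shows that no projection is active in the computation of $w_i(A)$. So $w_i(A)$ is holomorphic on $|z|<1+h$, with $|w_i(A)|\le2$ and $|\log w_i(A)|\le2h$.

A holomorphic function bounded by $b$ on that disc has $p$-th coefficient at most $b(1+h)^{-p}$. On $[0,1]$, it differs from its Taylor polynomial of degree $k$ by at most $b\omega/h$. Applying this to $\log w_i(A)$ gives (a). Applying it to $\sum_iv_iw_i(A)$, which is bounded by $2\sqrt n$, gives (b) through (A.6).

Write $\log Z_A=\sum_pc_p(y)z^p$. By (A.6), the full series makes the expression in (c) vanish. For $\Phi_A$, that expression therefore equals
$$-(k+1)c_{k+1}t^k+\frac12\sum_{p,p'\le k,\ p+p'>k}t^{p+p'}\langle\nabla c_p,\nabla c_{p'}\rangle.$$
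Here $\|\nabla c_p\|\le2\sqrt n(1+h)^{-p}$. Also, $(k+1)c_{k+1}$ is the $k$-th coefficient of $-\frac12\sum\langle v_i,v_{i'}\rangle w_i(A)w_{i'}(A+i)$, so its modulus is at most $2n^2\omega$. This proves (c). ∎

### A.3 The truncation

**Lemma A.4.** *If $\|y'-y\|\le\omega$ and $t,t'\in[0,1]$ satisfy $|t'-t|\le\omega$, then $\|\tilde b(y',t')-\nabla\Phi_\emptyset(y,t)\|\le5n\omega$.*

*Proof.* Compute $g_l$ at $(y',t')$ and $f_l$ at $(y,t)$. Let $e_l=\|g_l-f_l\|_{q_l,1}$, so that $e_0\le\omega$. Decompose $g_{l+1}-f_{l+1}$ as
$$\mathsf P_D(\mathcal T_{y',t'}g_l-\mathcal T_{y',t'}f_l)+\mathsf P_D(\mathcal T_{y',t'}f_l-\mathcal T_{y,t}f_l)-(I-\mathsf P_D)f_{l+1}.$$
The map $\mathsf P_D$ does not increase norms. As long as $e_l\le h$, (A.3) lets us apply Lemma A.1 with $\rho=1$, so the first term has norm at most $e_l$. By (A.4), the second has norm at most $\omega+2\sqrt n\,\omega$. By Lemma A.2, the third has norm at most $MR^{-D}\le\sqrt n\,\omega$.

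It follows by induction that $e_l\le5k\sqrt n\,\omega\le n\omega\le h$ for all $l\le k$. Since $\chi$ is 4-Lipschitz, (A.3) and Lemma A.3(b) finish the proof. ∎

## Appendix B. Proof of Theorem 2.1

We may pretend that $N$ samples are always available, since $\mathbb P(N>(1-2h)n-1)\le e^{-k}$.

Put $\bar\mu=\lambda\mathbb Ev_1=(\mu-\hat\mu)/\tau$. By Lemma D.1, with probability at least $1-e^{-k}$,
$$\|\bar\mu\|\le C\sqrt{(d+k)/h}\le k\sqrt d/4.$$
Condition on such a pilot. Then $\|v_1\|_{\psi_1}\le C/\sqrt n$ and
$$\lambda\,\mathbb Ev_1v_1^\top\preceq\frac{1+h}{(1-3h)(1+100h)}I\preceq(1-60h)I.$$
Lemma D.1 now gives $\mathbb P(\mathcal E^c\mid N)\le\omega$ whenever $N\le(1-2h)n$.

**Step 1: an ideal diffusion.** Let $b_A=\nabla\Phi_A$ where this is defined and has norm at most $n$, and let $b_A=0$ elsewhere. This drift is a symmetric function of $(v_i)_{i\notin A}$.

Under a reference law $\mathbb P_0$, let $Y$ be a Brownian motion independent of the data, and include the data in the initial $\sigma$-field. Let $L_t^A$ be the Girsanov density for the drift $b_A$, and put $\mathbb P^A=L_1^A\,\mathbb P_0$.

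Let $\zeta_0$ be the first time that $\|Y_t\|\ge k\sqrt d$. Let $\zeta$ be the first time that one of the inequalities (A.5) is tight or violated at $y=Y_t$. On $\mathcal E\cap\{\zeta>0\}$, Itô's formula, Lemma A.3 and $\Phi_A(0,0)=0$ give
$$|\log L_t^A-\Phi_A(Y_t,t)|\le n^3\omega\qquad(|A|\le2,\ t\le\zeta\wedge\zeta_0\wedge1).\tag{B.1}$$

**Step 2: the path stays incoherent.** Let $\mathcal B=\mathcal E^c\cup\{\zeta\le\zeta_0\wedge1\}$. We claim that
$$\mathbb P^A(\mathcal B\mid N)\le2\omega\qquad\text{for }|A|\le1,\ N\le(1-2h)n.\tag{B.2}$$
Fix $N$. Let $\mathcal B_i$ be the part of $\mathcal E\cap\{\zeta\le\zeta_0\wedge1\}$ on which an inequality with index $i$ is tight or violated at time $\zeta$. On $\mathcal B_i$, (B.1) and Lemma A.3(a) give $L^A_\zeta\le2L^{A+i}_\zeta$. This is trivial if $\zeta=0$ or $i\in A$. Hence
$$\mathbb P^A(\mathcal B_i)\le2\,\mathbb P^{A+i}(\mathcal B_i).$$
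Under $\mathbb P^{A+i}$, the vector $v_i$ is independent of the path and of the other samples. It is therefore independent of every vector $a$ in (A.5) with index $i$.

It remains to discretize. The drift is bounded by $n$, and the Hölder-$\frac14$ seminorm of a Brownian coordinate has Gaussian tails. So outside probability $e^{-n}$,
$$\|Y_t-Y_{t'}\|\le n^2|t-t'|^{1/4}\qquad\text{for all }t,t'\in[0,1].\tag{B.3}$$
The function $\chi$ is bounded and Lipschitz. On $\mathcal E$, induction on $l$ shows that each $a$ is $n^{3k}$-Lipschitz in $(y,z)$.

Take a grid of mesh $n^{-40k}$ in $(t,z)$. When $\mathcal B_i$ and (B.3) hold, some grid point and some $(l,B)$ satisfy $|\langle v_i,a\rangle|>k^3n^{-1/2}\|a\|$. There are at most $e^{Ck^2}$ choices, and each has probability at most $4e^{-k^3/C}$. Summing over these and over $i$ proves (B.2).

**Step 3: the marginal law of the path.** By the innovation theorem (Liptser and Shiryaev, 2001, Theorem 7.12), under $\mathbb P^\emptyset$ the process $Y$ is, in its own filtration, a Brownian motion with drift
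$$\bar b_t=\mathbb E^\emptyset[b_\emptyset(Y_t,t)\mid\mathcal F_t^Y].$$
The Poisson identity $p\,\mathbb P(N=p)=\lambda\,\mathbb P(N=p-1)$ gives
$$\mathbb E_0\Big[\sum_iv_iL_t^{\{i\}}\,\Big|\,\mathcal F_t^Y\Big]=\bar\mu\,\mathbb E_0[L_t^\emptyset\mid\mathcal F_t^Y].$$
By Bayes' formula,
$$\mathbb E^\emptyset\big[1_{t\le\zeta_0}\|\bar b_t-\bar\mu\|\big]\le\mathbb E_0\Big[1_{t\le\zeta_0}\Big\|L_t^\emptyset b_\emptyset(Y_t,t)-\sum_iv_iL_t^{\{i\}}\Big\|\Big].$$

On $\mathcal E\cap\{t<\zeta\}$, the norm on the right is at most $n^4\omega L_t^\emptyset$, by (B.1) and Lemma A.3(a,b). The remaining event is contained in $\mathcal B$. By Cauchy–Schwarz, (B.2) and the Poisson tail bound, it contributes at most
$$n\,\mathbb P^\emptyset(\mathcal B)+\Big(\mathbb E\sum_i\|v_i\|^2\Big)^{1/2}\Big(\mathbb E\sum_i\mathbb P^{\{i\}}(\mathcal B\mid N)\Big)^{1/2}\le Cn\sqrt\omega.$$
Since $\|\bar b_t-\bar\mu\|\le2n$, we obtain
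$$\mathbb E^\emptyset\int_0^{\zeta_0\wedge1}\|\bar b_t-\bar\mu\|^2\,dt\le C\alpha^5/n^3.$$
A Brownian motion with drift $\bar\mu$ has $\zeta_0\le1$ with probability at most $2e^{-k}$. By Lemma D.3, the path law under $\mathbb P^\emptyset$ is within $\alpha/10$ of the law of that Brownian motion.

**Step 4: the algorithm.** Let $t'$ be the last Euler grid point up to time $t$. Stop at time zero on $\mathcal E^c$. Otherwise stop at $\zeta\wedge\zeta_0$, or as soon as $\|Y_t-Y_{t'}\|\ge\omega$.

By Steps 2 and 3, stopping occurs by time one with $\mathbb P^\emptyset$-probability at most $\alpha/4$. Before stopping, the Euler drift is within $5n\omega$ of $b_\emptyset$, by Lemma A.4. Lemma D.3, applied conditionally on the data, puts the Euler path within $\alpha/3$ of the ideal path. Adding the errors proves the theorem. ∎

## Appendix C. Proofs of Sections 3 and 4

### C.1 Proofs of Lemmas 3.1 and 3.2

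Let $\bar B=B/3$ and $\tau=\sqrt k\,\sigma$. Raise the copy of $u$ to $U=u+\tau Z$. The polynomial $g(z)=z^2+k^{-1}\sum_{l<k}z^{2l}$ has modulus at most 2 on the unit disc. Hence $\sqrt{4-g(z)}=\sum_lc_lz^l$, with real coefficients satisfying $|c_l|\le3$.

Draw $W\sim N(0,I)$ and set $w_k=0$. For $l=k-1,\dots,0$, let
$$w_l=(\bar Bw_{l+1}+\sigma Z_l)+\tau c_lW+1_{\{l=1\}}U.$$
The term in parentheses is the oracle's answer at $w_{l+1}/3$. We abort if that point lies outside the unit ball. With probability at least $1-(k+2)e^{-k}$, all the Gaussian vectors have norm at most $3\sqrt{dk}$. In that case, by induction,
$$\|w_l\|\le\|w_{l+1}\|/3+1+15\tau\sqrt{dk}\le3,$$
so we do not abort.

Without aborting, the recursion gives
$$w_0=\bar BU+\sum_{l<k}\bar B^l(\sigma Z_l+\tau c_lW).$$
This vector is Gaussian with mean $\bar Bu$ and covariance
$$\tau^2\Big[g(\bar B)+\Big(\sum_{l<k}c_l\bar B^l\Big)^2\Big]=\tau^2(4I+E),\qquad\|E\|\le C3^{-k}.$$
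So $3w_0$ is within total variation $C\sqrt d\,3^{-k}$ of a copy of $Bu$ at level $6\tau\le k\sigma$. This proves Lemma 3.1.

For Lemma 3.2, we build an oracle for $T[u^{\otimes q},w_{q+1},\dots,w_p]$ at level $k^q\sigma$ by induction on $q$. The case $q=0$ is given. For the next case, apply Lemma 3.1 to the symmetric matrix $T[u^{\otimes(q-1)},\,\cdot\,,w_{q+1},\dots,w_p]$, using the previous oracle. In total, Lemma 3.1 is invoked $1+k+\dots+k^{p-1}\le k^p$ times. Each invocation uses one copy of $u$, and the total variation errors add. ∎

### C.2 Proof of Theorem 4.1

Now let $\omega=(\alpha/(mn))^{10}$. We may assume that $e^{-k}\le\omega$ and $n\ge dK^{30}$. All calls to Algorithm 1 use accuracy $\omega$, and its sample size condition holds for them.

Assumption 4.2 and polarization give
$$\|\nabla\ell(\theta,\xi)-\nabla\ell(\theta^\star,\xi)\|_{\psi_1}\le C\|\theta-\theta^\star\|\qquad(\theta\in\mathcal N).\tag{C.1}$$
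So gradient queries in $\mathcal N$ can be answered at level $C/\sqrt{n_0}\le\nu$.

**Step 1: the pilot.** Let $J_0$ be the second moment of $\nabla\ell(\theta_0,\xi)$. By Lemmas D.1 and D.2, outside probability $Cn\omega$,
$$\|\theta_0-\theta^\star\|\vee\|\widehat H-\nabla^2F(\theta_0)\|\le K^2\sqrt{d/n},\qquad\|\widehat J-J_0\|\le1/K.\tag{C.2}$$
Write $\widetilde\Sigma=\widehat H^{-1}\widehat J\widehat H^{-1}$. By (C.1) and (C.2), both $\Sigma$ and $\widehat H^{-1}J_0\widehat H^{-1}$ lie between $(1\pm\gamma/100)\widetilde\Sigma$. In particular, $\Sigma\preceq\widehat\Sigma\preceq(1+\gamma)\Sigma$.

Set $\Sigma^\circ=\widehat\Sigma$ on (C.2) and $\Sigma^\circ=\Sigma$ otherwise. Condition on a pilot satisfying (C.2).

**Step 2: a polynomial oracle.** Suppose for now that a query at $\theta_0+u$ returns an exact copy of $G(u)$ at level $\nu$. Set
$$r_0=K^6\sqrt{d/n},\qquad r=K^{11}\sqrt{d/n},\qquad\epsilon=K^{-6},\qquad\sigma=\frac1{K^2\sqrt d}.$$
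Write $Q(u)=\sum_{p=1}^{s-1}T_p[u^{\otimes p}]$ and $\widetilde T_p=r_0^{p-1}T_p/\epsilon$. These tensors are symmetric. We have $\|\widetilde T_1\|\le1$ by (C.2), and $\|\widetilde T_p\|\le\kappa r_0/\epsilon\le1$ for $p\ge2$. Moreover,
$$Q(u)=\epsilon r_0\sum_p\widetilde T_p[(u/r_0)^{\otimes p}].$$

Interpolation along a ray isolates the homogeneous parts of $G$, and polarization recovers the corresponding multilinear maps. So for $w_i$ in the unit ball, $r^pT_p[w_1,\dots,w_p]$ is a combination of at most $C$ values $G(u)$ with $\|u\|\le Cr$ and coefficients bounded by $C$. When $p=1$, there is also the known term $-r\widehat Hw_1$. This gives an oracle for $\widetilde T_p$ at level $C\nu/(\epsilon r)\le\sigma$.

Take a copy of $u$ at level $K^3/\sqrt n$, where $\|u\|\le r_0$. Splitting it gives $K$ copies of $u/r_0$ at level $\sigma$. Apply Lemma 3.2 for each $p$ and add the results. We obtain a copy of $Q(u)$ at level $\epsilon r_0K\sigma=1/(K\sqrt n)$.

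On the ball $\|u\|\le r_0$, we have $\|\nabla Q\|\le C\epsilon$. Also $\|G(0)\|\le CK^2\sqrt{d/n}$. So the map in (3.1) sends this ball into itself and is a $1/e$-contraction. It moves the point $\theta^\star-\theta_0$ by $\|\widehat H^{-1}G(\theta^\star-\theta_0)\|\le Cr^s$. Therefore
$$\|\theta_0+u_k-\theta^\star\|\le\omega+Cr^s.\tag{C.3}$$
Each intermediate step yields a copy of $u_{l+1}$ at level $C\nu\le K^3/\sqrt n$, as required. The pilot and all queries together use at most $K^2$ batches, hence at most $n/K$ samples.

In the last step, apply Theorem 2.1 with $\gamma/8$ in place of $\gamma$ to the remaining values of
$$[(1+\gamma/100)\widetilde\Sigma]^{-1/2}\widehat H^{-1}\nabla\ell(\theta_0,\xi).$$
This gives a Gaussian observation of $\widehat H^{-1}G(0)$ with known covariance at most $(1+\gamma/4)\widetilde\Sigma/n$. The copy of $\widehat H^{-1}Q(u_{k-1})$ adds a known covariance at most $CI/(K^2n)\preceq\gamma\widetilde\Sigma/(4n)$. The total can thus be raised to $\widehat\Sigma/n$. In this model, $Y$ is within $n^2\omega$ of $N(\theta_0+u_k,\widehat\Sigma/n)$.

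**Step 3: the true oracle.** Replacing every call to Algorithm 1 by an exact Gaussian costs at most $n\omega$ per task. A query then has mean $\nabla F(\theta_0+u)$ rather than $G(u)$. All queries have $\|u\|\le Cr$, so these means differ by at most $Cr^s$.

By the chain rule, the Kullback–Leibler divergence between the two transcripts is at most $CK^2r^{2s}/\nu^2\le nr^{2s}$. By (C.3), moving the final mean to $\theta^\star$ costs a divergence of at most $Cn(\omega^2+r^{2s})$.

Divergences add over independent tasks. Applying Pinsker's inequality to each of the two comparisons bounds the total error by
$$Cmn^2\omega+C\sqrt{mn}\,r^s\le\eta.$$
If $F$ is a polynomial of degree at most $s$, then $G(u)=\nabla F(\theta_0+u)$, and every term containing $r^s$ vanishes. The running time follows from Theorem 2.1. ∎

### C.3 Proof of Theorem 4.3

**Step 1: two priors.** Let $d'=d-1$. We construct laws $\pi_+,\pi_-$ on $\mathbb R^{d'}$ with disjoint finite supports, such that any two support points are at least $\Delta=c\sqrt d/\log m$ apart and
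$$\mathrm{TV}\big(\pi_+*N(0,I),\ \pi_-*N(0,I)\big)\le\frac1{2m}.$$

Suppose first that $d'\ge C\log m$. Let each $\pi_\pm$ be uniform on $M=\lceil1.01^{2d'}\rceil$ independent draws from $N(0,I/100)$. The expected $\chi^2$-divergence of either mixture from $N(0,1.01I)$ is at most $1.01^{d'}/M\le1.01^{-d'}$. Two given draws are within $\sqrt{d'}/10$ of each other with probability at most $e^{-d'/16}$. By Markov's inequality and a union bound, some realization has both properties.

Otherwise, let $q=\lceil\log_2(2m)\rceil$ and $B\sim\mathrm{Binomial}(q,1/2)$. Let $\pi_\pm$ be the laws of $Bq^{-1/2}e_1$ given that $B$ is even or odd. The difference of the mixtures is $2^{1-q}$ times a $q$-th finite difference of the Gaussian density, with step $q^{-1/2}$. The $q$-th derivative of that density has $L^1$ norm at most $\sqrt{q!}$. So the total variation is at most $2^{-q}$. The spacing satisfies $q^{-1/2}\ge\Delta$.

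**Step 2: the loss.** Put $r=\Delta/(2\sqrt n)\le1$. Fix a smooth function $b$ that equals one near zero and vanishes on $[1/5,\infty)$. Define
$$g(x)=\sum_{a\in\operatorname{supp}\pi_+}b(\|x-a/\Delta\|^2)-\sum_{a\in\operatorname{supp}\pi_-}b(\|x-a/\Delta\|^2).$$
The bumps have disjoint supports. Hence the derivatives of $g$ up to order $s+1$ have operator norm at most $C$.

For $\theta=(\theta_1,\theta')$, let
$$\ell(\theta,\xi)=\tfrac12\|\theta-\xi\|^2-c_1r^{s+1}\sin(\theta_1/r)\,g(\theta'/r),\qquad\xi\sim N(\mu,I/4).$$
For small $c_1$, the second term has derivatives of orders $2,\dots,s+1$ bounded by $1/2$. The assumptions then hold with $\kappa=4$, and $\Sigma\preceq I$.

Take $\mu=(0,a/(2\sqrt n))$ with $a\in\operatorname{supp}\pi_\pm$. At $a/\Delta$ we have $g=\pm1$ and $\nabla g=0$. The minimizer is therefore $(\pm\beta,\,a/(2\sqrt n))$, where
$$\beta=c_1r^s\cos(\beta/r)\ge c_1r^s/2.$$

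**Step 3: testing.** Draw the $m$ values of $a$ independently, either all from $\pi_+$ or all from $\pi_-$. The sample means are sufficient, so the two laws of the full data are within total variation $1/2$. The shared coordinate is $\beta$ under one law and $-\beta$ under the other. Every estimator therefore errs by at least $\beta$ with probability at least $1/4$ under one of them. ∎

### C.4 Proof of Theorem 4.4

Use the notation of Appendix C.2, with $n\ge\Gamma^2dK^{30}$. Condition on (C.2) for all $j\in S$. The projection balls then contain the $\theta_j^\star$, so projecting does not increase any error.

Write $\beta_j-\widehat H_j^{-1}\nabla F_j(\beta_j)=\theta_j^\star+e_j$. By (C.2) and the bound on $\nabla^3F_j$,
$$\|e_j\|\le CK^2\sqrt{d/n}\,\|\beta_j-\theta_j^\star\|\le\frac{\|\beta_j-\theta_j^\star\|}{\Gamma K^6}.$$
Given the previous rounds, $E$ is fixed and the new samples are independent. Up to total variation $m\omega$ per round, Assumption 4.3 therefore applies.

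Let $\phi_0=\phi(n^{-1/2},t)$, and let $\delta_l$ be the error of $(\beta_j)$ in $\|\cdot\|_S$ after $l$ rounds. Outside a further probability $e^{-kt}\le\omega$ per round,
$$\delta_{l+1}\le K^4\phi_0+K^{-6}\delta_l.$$
Since $\delta_0\le1$, we get $\delta_k\le2K^4\phi_0+\omega$.

By (C.1) and (C.2), the covariance of $\widehat H_j^{-1}\nabla\ell_j(\beta_j,\xi)$ is at most $(1+\gamma/100)I$. So Theorem 2.1 provides the level $(1+\gamma/2)/\sqrt n$ in the last round. Outside probability $e^{-t}$, the final error is at most
$$(1+\gamma/2)\phi_0+K^{-6}\delta_k\le(1+\gamma)\phi_0+\omega.$$
All other failure probabilities sum to at most $\alpha$. ∎

### C.5 Proof of Corollary 4.5

We verify Assumption 4.3 for the maximum norm. Let $\hat\beta$ minimize
$$\sup_{\|u\|=1}\big|\langle u,\beta\rangle-\operatorname{med}_j\langle u,Y_j\rangle\big|.$$
This is a standard relative of the Tukey median (see Chen, Gao and Ren, 2018). Let $\hat\theta_j$ be the projection of $\hat\beta$ onto the ball of radius $\lambda=C\tau\sqrt{d+\log m+t}$ around $Y_j$. This is the soft-thresholding step of ARMUL.

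For $j\in S$, write $Y_j=\theta_j^\star+e_j+\tau Z_j$. Up to an error $\delta+\|E\|_S$, the median of $\langle u,Y_j-\beta^\star\rangle$ lies between the empirical quantiles of orders $1/2\pm\varepsilon$ of $(\tau\langle u,Z_j\rangle)_{j\in S}$. With probability at least $1-e^{-t}/2$, uniformly in $u$, these quantiles have absolute value at most
$$C\tau\big(\varepsilon+\sqrt{(d+t)/m}\big).$$
For $m\ge C(d+t)$, this follows from the VC inequality for half-spaces. For smaller $m$, it follows from Chebyshev's inequality and $\|(Z_j)_{j\in S}\|\le C\sqrt{m+d+t}$. Hence
$$\|\hat\beta-\beta^\star\|\le2\delta+2\|E\|_S+C\tau\big(\varepsilon+\sqrt{(d+t)/m}\big).$$

With probability at least $1-e^{-t}/2$, the $j$-th ball contains $\theta_j^\star+e_j$ for every $j\in S$. Then
$$\|\hat\theta_j-\theta_j^\star\|\le\|e_j\|+\min\{2\lambda,\ \|\hat\beta-\theta_j^\star-e_j\|\}.$$
So Assumption 4.3 holds with $\Gamma=4$ and $\phi=\min\{2\lambda,3\delta\}+C\tau(\varepsilon+\sqrt{(d+t)/m})$. Theorem 4.4 gives the result. ∎

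## Appendix D. Technical lemmas

**Lemma D.1.** *Let $X_1,\dots,X_N\in\mathbb R^d$ be i.i.d. with $\|X_1\|_{\psi_1}\le b$, where $k\ge2$ and $N\le e^k$.*

*(a) With probability at least $1-e^{-k}$,*
$$\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|\le Cb\big(\sqrt{N(d+k)}+d+k\big).$$
*The same holds for symmetric random matrices whose quadratic forms in unit vectors have $\psi_1$ norm at most $b$.*

*(b) With probability at least $1-(N+2d)e^{-k}$, we have $\max_i\|X_i\|\le Cbk\sqrt d$ and*
$$\Big\|\sum_i(X_iX_i^\top-\mathbb EX_iX_i^\top)\Big\|\le Cb^2\big(\sqrt{Ndk^3}+dk^3\big).$$

*Proof.* Part (a) is Bernstein's inequality on a $1/4$-net of the sphere.

For (b), the bound $\mathbb E^{1/k}\|X_1\|^k\le bk\sqrt d$ and Markov's inequality control the maximum. Truncating at that level changes $\mathbb EX_1X_1^\top$ by at most $Cb^2e^{-k/2}$. The truncated summands have norm at most $Cb^2k^2d$, and their total variance is at most $CNb^4k^2d$. The matrix Bernstein inequality (Tropp, 2015) finishes the proof. ∎

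**Lemma D.2.** *Under Assumptions 4.1 and 4.2, suppose that $n_0\ge C(d+k)$. With probability at least $1-e^{-k}$, the empirical loss on $n_0$ samples has a minimizer, and all its minimizers lie within $r=C\sqrt{(d+k)/n_0}$ of $\theta^\star$.*

*Proof.* Let $g(u)$ be the empirical mean of $\ell(\theta^\star+u,\xi)-\ell(\theta^\star,\xi)$. For $\|u\|\le4r$, the summands have $\psi_1$ norm at most $Cr$, and
$$\|u\|^2/(4\kappa)\le\mathbb Eg(u)\le\kappa\|u\|^2/2.$$
Take $r/(200\kappa^2)$-nets of the spheres of radii $r$ and $4r$. By Bernstein's inequality, $|g-\mathbb Eg|\le r^2/(8\kappa)$ on both nets with the stated probability.

The convex hull of the outer net contains the ball of radius $2r$. Since $g$ is convex and $g(0)=0$, we get $|g|\le9\kappa r^2$ on that ball. So $g$ is $18\kappa r$-Lipschitz on the ball of radius $r$. The inner net now shows that $g>0$ on the whole inner sphere, and convexity gives the claim. ∎

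**Lemma D.3.** *Let $Y$ be a Brownian motion on $[0,1]$ with bounded adapted drift $b$ under $\mathbb P$ and $b'$ under $\mathbb P'$. For any stopping time $\zeta$,*
$$\mathrm{TV}(\mathbb P,\mathbb P')\le\frac12\Big(\mathbb E\int_0^{\zeta\wedge1}\|b_t-b_t'\|^2dt\Big)^{1/2}+\min\{\mathbb P(\zeta\le1),\mathbb P'(\zeta\le1)\}.$$

*Proof.* By Girsanov's theorem and Pinsker's inequality, the first term bounds the distance on $\mathcal F_{\zeta\wedge1}$. For any event $A$, the event $A\cap\{\zeta>1\}$ belongs to that $\sigma$-field. So $\mathbb P'(A)-\mathbb P(A)$ is at most the first term plus $\mathbb P'(\zeta\le1)$. The same argument applies with the two laws exchanged. ∎
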